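# Minimax-Optimal Multi-Task Reinforcement Learning Without Bellman Completeness Through Multi-Scale Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a control task has few samples of its own, a policy can be learned on a similar MDP for which samples are plentiful. Cai, Lim and Wynter bounded the loss of doing so with least-squares policy iteration. With effective horizon $H$, $d$ features and $N$ samples per iteration, their estimation error is of order $H^4\sqrt{d/N}$. We obtain $H^{3/2}\sqrt{d/N}$, up to logarithms, from a total of $N$ simulated successors per action. Our approximation and transfer errors are linear in $H$, and only the optimal value function needs to be representable. The bound extends to every finite function class, and a lower bound matches all three of its terms up to logarithms. Under an additional coverage condition, a convex program attains the same dependence on $H$, $d$ and $N$.

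## 1 Introduction

The cost of data limits many applications of reinforcement learning (RL). One remedy is to share samples between related tasks. Cai, Lim and Wynter [1] pointed out that sequential resource allocation provides such tasks in abundance, because a policy that ignores the identities of the entities can be trained on one set of entities and used on another.

Their main theorem quantifies the price of sharing. It runs least-squares policy iteration (LSPI) on an MDP $\mathcal M$ and bounds the loss on a target $\mathcal M_t$ whose Bellman operator is within $\epsilon$ of that of $\mathcal M$. The bound grows quickly with the horizon $H=1/(1-\gamma)$. Over all iterations, it asks for about $dH^9/\zeta^2$ transitions to reach estimation error $\zeta$. It also needs the features to approximate the value of every greedy policy.

We ask for the best possible bound of this kind. Our algorithm divides its budget among many scales, ranging from many states with two successors each to a few states with many successors each. This locates an approximate solution of the Bellman equation at the optimal rate, with no closure assumption on the function class.

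The sampling model differs from that of [1]. We draw states from a covering distribution and call the simulator repeatedly at each. LSPI in [1] evaluates policies along paths, but its greedy step needs exact one-step expectations at every state visited. We use no exact expectations during learning.

We make four contributions: (1) a multi-task error bound that lowers the horizon dependence of every term in [1] and needs only the optimal value function to be representable; (2) a matching lower bound; (3) a convex algorithm with the same rate in horizon, dimension and sample size; and (4) the resulting guarantees for pooled tasks and permutation invariant allocation problems.

## 2 Related work

The bound of [1] builds on the LSPI analysis of Lazaric, Ghavamzadeh and Munos [2]. Lazaric and Restelli [3] analyzed transfer through the average MDP for fitted Q-iteration. Their guarantee needs approximate Bellman completeness, meaning that the class is nearly closed under the Bellman operator. Recent transfer methods [4, 5] correct task differences with data from the target, which our bound does not use.

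Approximation error linear in $H$ is known for exact residual minimization [6] and for variants of policy iteration [7, 8]. A transfer error linear in $H$ follows from the simulation lemma [9]. Our contribution is to combine these with the optimal estimation error.

The sample complexity $H^3/\zeta^2$ is known for finite MDPs [10] and for MDPs with linear transition kernels [11, 12]. When only the action values of all policies are linear, Weisz et al. [8] use $\tilde O(d^2H^6/\zeta^2)$ simulator calls. When only the optimal value function is representable, residual minimization with two successors per state has complexity of order $\zeta^{-4}$ [13]. The algorithm of Mhammedi, Foster and Rakhlin [14] has the same order. Both [8] and [14] explore on their own, whereas we are given the covering distribution.

We know of no earlier $H^3/\zeta^2$ bound under realizability and concentrability alone. For offline data with one successor per sampled pair, these two assumptions do not permit any bound independent of the number of states [15].

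Several of our tools are borrowed. Spending equal effort at every scale is Levin's work investment strategy from property testing [16]. The total variance argument follows Azar, Munos and Kappen [10]. Pla et al. [17] use multilevel batches and an optimistic variance bonus for action selection, in MDPs with finitely many controlled states. Our convex program is a penalized form of approximate linear programming with sampled constraints [18]. The lower bound adapts the constructions of [10, 19].

## 3 Preliminaries

Let $\mathcal M=\langle\mathcal X,\mathcal A,R,P,\gamma\rangle$ have a measurable state space and a finite action set. Rewards may be random and are scaled to $[0,1]$, so values lie in $[0,H]$. A subscript $t$ refers to a target $\mathcal M_t$ with the same $\mathcal X$, $\mathcal A$ and $\gamma$. Policies are stationary and deterministic unless stated otherwise.

Write $\mu f=\int f\,d\mu$ and $\|f\|_\mu^2=\mu f^2$. For $V:\mathcal X\to[0,H]$, let $Q_V(x,a)$ and $s_V^2(x,a)$ be the mean and variance of $r+\gamma V(x')$ after action $a$ in state $x$. Define
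$$\mathcal T^\pi V(x)=Q_V(x,\pi(x)),\qquad \mathcal TV(x)=\max_aQ_V(x,a),\qquad G_\pi=(I-\gamma P^\pi)^{-1}.$$
The optimal value is $V^*$, and $\pi^*$ is an optimal policy. As in [1], the Bellman difference is $\mathcal D_t^\pi V=\mathcal T_t^\pi V-\mathcal T^\pi V$, and loss is measured under a distribution $\sigma$.

The learner can sample independent states from a distribution $\mu$. A *draw* at $x$ returns one sample $(r,x')$ from $\mathcal M$ for each action. Draws are independent given their states, but the samples within a draw may be dependent. A draw thus costs at most $|\mathcal A|$ calls to an ordinary simulator. It costs one observation when that observation, such as a vector of returns, determines the outcome of every action.

For linear approximation, take features $\varphi_1,\dots,\varphi_d$ bounded by 1, with span $\mathcal F$. Let $f_\alpha=\sum_i\alpha_i\varphi_i$, and let $\tilde f_\alpha$ be its truncation to $[0,H]$. The notation $\tilde O$ hides logarithmic factors, including $\log|\mathcal A|$.

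## 4 Theoretical Results

We start with a definition that covers both state-value and action-value classes.

**Definition 1 (Candidates and Defects).** A candidate $g=(V,A_g)$ consists of a function $V:\mathcal X\to[0,H]$ and nonempty sets $A_g(x)\subseteq\mathcal A$, both measurable in $x$. Its defect is
$$b_g(x)=\max\Big\{\mathcal TV(x)-V(x),\ V(x)-\max_{a\in A_g(x)}Q_V(x,a)\Big\}.$$
The approximation error of a finite class $\mathcal G$ is $E=\min_{g\in\mathcal G}\|b_g\|_\mu$.

A *state-value candidate* has $A_g(x)=\mathcal A$, so $b_g=|\mathcal TV-V|$. The returned policy then acts by an exact one-step lookahead at its current state, as in [1]. An *action-value candidate* comes from a function $q:\mathcal X\times\mathcal A\to[0,H]$. It has $V=\max_aq$, and $A_g(x)$ contains a single maximizer. In that case no model is needed at any stage.

For linear features, let $\mathcal G_{\rm lin}$ contain the state-value candidates $\tilde f_\alpha$, with $\alpha$ on a regular grid of spacing at most $2/(dN)$ in $[-B,B]^d$. Rounding to the grid changes $f_\alpha$ by at most $1/N$, and we can take $\log|\mathcal G_{\rm lin}|\le d\log(2+BdN)$.

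**Assumption 1.** In both $\mathcal M$ and $\mathcal M_t$, every policy satisfies $(1-\gamma)\sigma G_\pi\le C'\mu$.

This holds with the first-order coefficient $C'=(1-\gamma)\sum_{n\ge0}\gamma^nc(n)$ of [1]. Here $c(n)$ bounds the density of $\sigma P^{\pi_1}\cdots P^{\pi_n}$ with respect to $\mu$ in either MDP, which is how it is used in their proof.

**Theorem 1 (Optimal Multi-Task Error Bound).** Let Assumption 1 hold, and suppose $\|\mathcal D_t^\pi V^\pi\|_\mu\le\epsilon$ for all $\pi$. For $N\ge2$ and $\delta\in(0,1)$, put
$$D=\lceil\log(3|\mathcal G|N/\delta)\rceil,\qquad L=\log(15|\mathcal A|N/\delta).$$
Algorithm 1 makes at most $N$ draws from $\mathcal M$ and returns a policy $\hat\pi$ such that, with probability at least $1-\delta$,
$$\|V_t^*-V_t^{\hat\pi}\|_\sigma\le125\,(\log_2N)\sqrt{\frac{C'H^3DL}{N}}+64H\sqrt{C'}\,E+2H\sqrt{C'}\,\epsilon .$$

All proofs are in the Appendix. The table compares the case $\mathcal G=\mathcal G_{\rm lin}$ with the explicit bound in the appendix of [1], omitting constants and logarithms.

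| Term | Cai, Lim and Wynter | Theorem 1 |
|---|---|---|
| Estimation | $H^4\sqrt{CC''d/(\nu_\mu N)}$ | $H^{3/2}\sqrt{C'd/N}$ |
| Approximation | $H^{5/2}\sqrt{CC''}\,E_0$ | $H\sqrt{C'}\,E$ |
| Transfer | $H^2\sqrt{C'}\,\epsilon$ | $H\sqrt{C'}\,\epsilon$ |
| Stopping after $K$ iterations | $H^2\gamma^{(K-1)/2}$ | none |
| Transitions used | $KN$ | $\lvert\mathcal A\rvert N$ |

Here $C''$ is the second-order concentrability coefficient and $\nu_\mu$ bounds a Gram eigenvalue from below. The constants $C$ and $E_0$ satisfy
$$\mu\le C\rho^\pi,\qquad \inf_{f\in\mathcal F}\|f-V^\pi\|_{\rho^\pi}\le E_0\tag{1}$$
for all greedy policies, where $\rho^\pi$ is the stationary distribution. Theorem 1 does not assume (1). It also drops the second closeness hypothesis of [1], which concerns the random iterates. The next result relates $E$ to the usual measures of approximation.

**Proposition 1.**

(a) State-value candidates satisfy $b_g\le2\|V-V^*\|_\infty$. Action-value candidates satisfy $b_g\le2\|q-Q_{V^*}\|_\infty$.

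(b) Suppose (1) holds for all softmax policies $\pi(a|x)\propto\exp(Q_{\tilde f_\alpha}(x,a)/\tau)$ with $\tau>0$. Let $\lambda_\mu>0$ be the smallest eigenvalue of the Gram matrix under $\mu$, and take $B\ge H\sqrt{C/\lambda_\mu}$. Then $\mathcal G_{\rm lin}$ has $E\le2\sqrt C E_0+2/N$.

No term of Theorem 1 can be improved by more than logarithmic factors.

**Theorem 2 (Matching Lower Bound).** Let $\gamma\ge1/2$, $|\mathcal A|\ge2$ and $\bar E,\epsilon\ge0$. Let $S,N,h$ be positive integers with $h\le H$, and put $W=2^h$. Consider any learner that makes at most $N|\mathcal A|$ adaptive simulator calls to $\mathcal M$. It knows $\mu$, $\sigma$ and $\mathcal G$, and its returned policy may consult the exact law of $\mathcal M$ at the current state. There is a finite instance with
$$C'\le4W,\qquad\log|\mathcal G|\le S\log(W|\mathcal A|+1),\qquad E\le\bar E,\qquad\sup_\pi\|\mathcal D_t^\pi V^\pi\|_\mu\le\epsilon$$
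on which
$$\mathbb E\|V_t^*-V_t^{\hat\pi}\|_\sigma\ge\frac1{2304}\min\Big\{H,\ \sqrt{\frac{WH^3S}{N}}+H\sqrt W(\bar E+\epsilon)\Big\}.$$

For $h=1$, the instances that give the estimation term have $3S+2$ states. Indicator features therefore show that $\sqrt{H^3d/N}$ is also optimal for linear classes.

Algorithm 1 searches over $\mathcal G$, which can take time exponential in $d$. A discounted version of the condition $\mu\le C\rho^\pi$ allows a convex alternative, at the cost of larger powers of the coverage constants.

**Theorem 3 (Convex Algorithm).** In addition to the hypotheses of Theorem 1, suppose $\mu\le C(1-\gamma)\sigma G_\pi$ for all $\pi$ in $\mathcal M$. Suppose also that some $f_\alpha$ with $\alpha\in[-B,B]^d$ takes values in $[0,H]$ and satisfies $\|f_\alpha-V^*\|_\infty\le\eta$. Then the policy obtained from program (3) below, using at most $N$ draws, satisfies
$$\mathbb E\,\sigma(V_t^*-V_t^{\hat\pi})\le\tilde O\Big(C^{3/2}C'^2\sqrt{H^3d/N}\Big)+17CC'^2H\eta+2H\sqrt{C'}\,\epsilon .$$

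**Remark 1.** Cai et al. ask for guarantees beyond linear models and LSPI. For finite action sets, Theorem 1 applies to any class with a finite cover in the supremum norm. This includes permutation invariant networks with bounded weights, bounded inputs and Lipschitz activations.

We now apply the bound to pooled data.

**Corollary 1 (Pooled Tasks).** Suppose each of $T$ tasks can supply $N$ independent draws, and let $\mathcal M$ be their average MDP. With probability at least $1-\delta-Te^{-N/6}$, Theorem 1 holds with $\lfloor NT/2\rfloor$ in place of $N$, simultaneously for all tasks that meet its hypotheses. For linear features the loss is
$$\tilde O\big(\sqrt{C'H^3d/(NT)}\big)+O\big(H\sqrt{C'}(E+\epsilon)\big).$$

In resource allocation, a task consists of $m$ out of $M$ entities. Suppose entity $i$ moves independently of the others, with a kernel $\kappa_i$ that depends on its own state and share. Suppose the action set and the known common reward are invariant under permutations. A *local draw* returns one successor of an entity's state for each possible share.

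**Corollary 2 (Permutation Invariant Allocation).** Let each entity supply $N$ local draws. Let $\mathcal M$ be the MDP in which all $m$ coordinates follow $\frac1M\sum_i\kappa_i$. Suppose $V^*\in\mathcal F$, and let $d_0\ge1$ be the dimension of the permutation invariant subspace of $\mathcal F$. With probability at least $1-\delta-Me^{-N/6}$, every task that meets the hypotheses of Theorem 1 has loss
$$\tilde O\big(\sqrt{C'H^3d_0\,m/(NM)}\big)+2H\sqrt{C'}\,\epsilon .$$

This corollary allows tasks to overlap arbitrarily. Its gains are a factor $M/m$ in samples and the reduction from $d$ to $d_0$. We do not claim the factor $\binom Mm$ that [1] suggests for weakly correlated tasks.

## 5 Estimating Bellman Residuals through Multi-Scale Sampling

Suppose a candidate has a defect of size $b$ on a set of mass $p$. Finding such a set for every candidate takes about $D/p$ states. Confirming the defect at one state takes about $s_V^2/b^2$ draws. Since $p$ and $b$ are unknown, we give each dyadic value of $p$ the same budget.

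For functions $q,\omega$ on $\mathcal A$, let
$$\operatorname{def}_g(x;q,\omega)=\max\Big\{0,\ \max_{a\in\mathcal A}(q-\omega)(a)-V(x),\ V(x)-\max_{a\in A_g(x)}(q+\omega)(a)\Big\}.$$
This is the defect certified by the intervals $q\pm\omega$. It can only decrease when the intervals grow, and $b_g(x)=\operatorname{def}_g(x;Q_V(x,\cdot),0)$.

A *site of level $j$* is a state sampled from $\mu$, together with $k=2^j$ draws there. Let $\hat Q_V(a)$ and $\hat s_V^2(a)$ be the sample mean and unbiased sample variance of $r+\gamma V(x')$ at the site. Set
$$\hat w(a)=\hat s_V(a)\sqrt{\frac{2L}k}+\frac{5HL}k,\qquad w_j(x,a)=3s_V(x,a)\sqrt{\frac L{2^j}}+\frac{16HL}{2^j}.\tag{2}$$
The empirical defect at the site is $\hat b_g=\operatorname{def}_g(x;\hat Q_V,\hat w)$. Its deterministic counterpart is $\psi_{g,j}(x)=\operatorname{def}_g(x;Q_V(x,\cdot),w_j(x,\cdot))$. Since $w_0\ge H$, we have $\psi_{g,0}=0$.

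**Algorithm 1: Multi-Scale Residual Minimization**

1. Let $J\ge1$ be the largest integer with $16DJ2^J\le N$. If there is none, return any policy. Put $p_j=2^{j-J-1}$ for $0\le j\le J$.
2. For $j=1,\dots,J$, collect $n_j=8D/p_j$ independent sites of level $j$.
3. For each candidate, let $u_j(g)$ be the $D$-th largest value of $\hat b_g$ at level $j$. Put $u_0(g)=0$.
4. Choose $\hat g=(V,A_{\hat g})$ to minimize $\sum_{j=1}^Jp_ju_j(g)^2$.
5. Let $j(x)$ be the largest $j\le J$ such that $\psi_{\hat g,i}(x)\le u_i(\hat g)$ for all $i\le j$. Return
$$\hat\pi(x)\in\arg\max_{a\in A_{\hat g}(x)}\big[Q_V(x,a)+w_{j(x)}(x,a)\big].$$

Step 2 uses $16DJ2^J\le N$ draws. Step 5 involves only the one-step law at $x$, and it needs no computation for action-value candidates. The intervals in (2) are not required to hold uniformly over $\mathcal G$. For this reason $\log|\mathcal G|$ affects the number of sites but not the widths.

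For the convex variant, collect the same sites with $\mathcal G=\mathcal G_{\rm lin}$ and $\delta=1/N$. Call $(\max_a\hat Q_V(a)-V(x))_+$ the *violation* at a site. Let $\operatorname{pen}(V)=\sum_jp_j\bar u_j(V)$, where $\bar u_j(V)$ is the mean of the $D$ largest violations at level $j$. Given $\sigma$ and $C'$, solve
$$\min_{\alpha\in[-B,B]^d}\ \sigma(f_\alpha)_++8HC'\operatorname{pen}(f_\alpha)\quad\text{subject to }0\le f_\alpha\le H\text{ at all sampled states and successors}.\tag{3}$$
Round the solution to the grid and act greedily with respect to its truncation. The program is convex. When $\sigma$ has finite support, it is a linear program of size polynomial in $N$, $|\mathcal A|$, $d$ and the size of that support.

## 6 Conclusions

We determined, up to logarithms, the loss incurred by learning on a similar MDP with a simulator, a covering distribution and a class that approximates the optimal value function. Estimation error scales as $H^{3/2}$, and approximation and transfer errors scale as $H$. These guarantees concern new algorithms and do not show that LSPI itself is optimal. We leave open whether an efficient method can attain the optimal dependence on $C'$, and what rate is possible from paths alone.

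## Appendix

### A. Proof of Theorem 1

If Step 1 finds no $J$, then $N<32D$ and the bound exceeds $H$. We may therefore assume $J\ge1$.

We use Theorems 4 and 10 of Maurer and Pontil [20]. Take $k\ge2$ independent copies of a variable in $[0,H]$ with mean $Q$ and variance $s^2$. Their sample mean $\hat Q$ and unbiased sample variance $\hat s^2$ satisfy
$$|\hat Q-Q|\le\hat s\sqrt{\frac{2L}k}+\frac{7HL}{3(k-1)},\qquad\hat s\le s+H\sqrt{\frac{2L}{k-1}},$$
except with probabilities at most $4e^{-L}$ and $e^{-L}$ respectively.

Call a site *accurate for $g$* if both inequalities hold for every action. For fixed $g$, conditionally on the state, this fails with probability at most $5|\mathcal A|e^{-L}=\delta/(3N)$. Since $k-1\ge k/2$, accuracy gives $|\hat Q_V-Q_V|\le\hat w$ and $2\hat w\le w_j$. The interval $\hat Q_V\pm\hat w$ then contains $Q_V$ and lies inside $Q_V\pm w_j$. At an accurate site of level $j$, we therefore have
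$$\psi_{g,j}(x)\le\hat b_g\le b_g(x).\tag{4}$$

**Lemma 1.** With probability at least $1-\delta$:

(a) $\min_g\sum_jp_ju_j(g)^2\le128E^2$;

(b) $\mu\{\psi_{g,j}>u_j(g)\}\le p_j$ for every $g\in\mathcal G$ and $1\le j\le J$.

*Proof.* For bounded $\psi\ge0$ and $p\in(0,1)$, let $\psi^\downarrow(p)=\inf\{y\ge0:\mu\{\psi>y\}\le p\}$. This decreasing rearrangement satisfies
$$\mu\{\psi>\psi^\downarrow(p)\}\le p\le\mu\{\psi\ge\psi^\downarrow(p)\},\qquad\int_0^1\psi^\downarrow(p)^2\,dp=\|\psi\|_\mu^2 .$$

(a) Fix $g$ with $\|b_g\|_\mu=E$. There are at most $N$ sites, so all are accurate for $g$ except with probability $\delta/3$.

The number of level-$j$ states with $b_g>b_g^\downarrow(p_j/64)$ is binomial with mean at most $D/8$. By the Chernoff bound, it reaches $D$ with probability at most $(e/8)^D\le e^{-D}$. Outside a further event of probability $Je^{-D}\le\delta/3$, inequality (4) gives $u_j(g)\le b_g^\downarrow(p_j/64)$ for all $j$. The intervals $(p_j/128,p_j/64]$ are disjoint, so
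$$\sum_jp_ju_j(g)^2\le128\sum_j\int_{p_j/128}^{p_j/64}b_g^\downarrow(p)^2\,dp\le128E^2 .$$

(b) Fix $g$ and $j$, and put $y=\psi_{g,j}^\downarrow(p_j)$. Each level-$j$ site independently has probability at least $p_j/2$ of being accurate for $g$ and satisfying $\psi_{g,j}(x)\ge y$. By (4), such a site has $\hat b_g\ge y$.

The expected number of these sites is at least $4D$. Fewer than $D$ occur with probability at most $\exp(-\frac12(\frac34)^2\,4D)\le e^{-D}$. Otherwise $u_j(g)\ge y$, and so $\mu\{\psi_{g,j}>u_j(g)\}\le p_j$. A union bound over $g$ and $j$ costs $|\mathcal G|Je^{-D}\le\delta/3$. ∎

**Lemma 2.** Fix $V:\mathcal X\to[0,H]$ and a policy $\pi$. Write $G=G_\pi$ and $s(x)=s_V(x,\pi(x))$. Let $b$ be either $(V-\mathcal T^\pi V)_+$ or $(\mathcal T^\pi V-V)_+$. Then, pointwise,
$$Gs^2\le H^2+2H\,Gb.\tag{5}$$
If also $b\le U+3s\sqrt\theta+16H\theta$ for bounded functions $U,\theta\ge0$, then
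$$Gb\le2GU+6H\sqrt{G\theta}+50H\,G\theta,\qquad\min\{Gb,H\}\le2GU+11H\sqrt{G\theta}.\tag{6}$$

*Proof.* By convexity,
$$(r+\gamma V(x'))^2\le(1-\gamma)(Hr)^2+\gamma V(x')^2\le H+\gamma V(x')^2.$$
Consequently
$$s^2\le H+\gamma P^\pi V^2-(\mathcal T^\pi V)^2\le H-(I-\gamma P^\pi)V^2+2H(V-\mathcal T^\pi V)_+ .$$
Applying $G$ proves (5) for the first choice of $b$. For the second, replace $r$ by $1-r$ and $V$ by $H-V$. This preserves $s$ and changes the sign of $V-\mathcal T^\pi V$.

Cauchy–Schwarz and (5) give
$$Gb\le GU+3\sqrt{(H^2+2H\,Gb)\,G\theta}+16H\,G\theta\le GU+3H\sqrt{G\theta}+\tfrac12Gb+25H\,G\theta .$$
Rearranging gives the first part of (6). The second follows from it when $\sqrt{G\theta}\le1/11$, and is trivial otherwise. ∎

*Loss in $\mathcal M$.* Work on the event of Lemma 1, and let $\hat g=(V,A_{\hat g})$. Put $U(x)=u_{j(x)}(\hat g)$ and $\theta(x)=L2^{-j(x)}$.

If $j(x)=j<J$, then $\psi_{\hat g,j+1}(x)>u_{j+1}(\hat g)$. Lemma 1(b), together with $2p_J=1$, therefore gives
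$$\mu\{x:j(x)=j\}\le2p_j\qquad(0\le j\le J).\tag{7}$$
By (7) and Lemma 1(a), $\|U\|_\mu\le16E$. By (7) and the maximality of $J$,
$$\mu\theta\le\bar\theta:=L(J+1)2^{-J}\le\frac{32DL(J+1)^2}N\le\frac{32DL(\log_2N)^2}{N}.\tag{8}$$

The definition of $j(x)$ gives $\psi_{\hat g,j(x)}(x)\le U(x)$ at every state. Hence
$$Q_V(x,a)-V(x)\le U(x)+w_{j(x)}(x,a)\quad\text{for all }a,$$
and, by the choice of $\hat\pi$,
$$V(x)-Q_V(x,\hat\pi(x))\le U(x)+w_{j(x)}(x,\hat\pi(x)).$$
Thus (6) applies to $(\mathcal T^{\pi^*}V-V)_+$ under $\pi^*$, and to $(V-\mathcal T^{\hat\pi}V)_+$ under $\hat\pi$. Moreover,
$$V^*-V^{\hat\pi}=G_{\pi^*}(\mathcal T^{\pi^*}V-V)+G_{\hat\pi}(V-\mathcal T^{\hat\pi}V),$$
and the left side lies in $[0,H]$. It follows that
$$V^*-V^{\hat\pi}\le2G_{\pi^*}U+2G_{\hat\pi}U+11H\sqrt{G_{\pi^*}\theta}+11H\sqrt{G_{\hat\pi}\theta}.$$

Jensen's inequality gives $(G_\pi f)^2\le H\,G_\pi f^2$. With Assumption 1, this yields
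$$\|G_\pi f\|_\sigma\le H\sqrt{C'}\|f\|_\mu,\qquad\|\sqrt{G_\pi\theta}\|_\sigma\le\sqrt{HC'\bar\theta}.\tag{9}$$
We conclude that
$$\|V^*-V^{\hat\pi}\|_\sigma\le64H\sqrt{C'}E+22\sqrt{C'H^3\bar\theta}.$$

*Transfer to $\mathcal M_t$.* Subtracting the two Bellman equations gives $V_t^\pi-V^\pi=(I-\gamma P_t^\pi)^{-1}\mathcal D_t^\pi V^\pi$. By (9) in $\mathcal M_t$, its norm is at most $H\sqrt{C'}\epsilon$ for every $\pi$. Since $V^{\pi_t^*}\le V^*$,
$$0\le V_t^*-V_t^{\hat\pi}\le(V_t^{\pi_t^*}-V^{\pi_t^*})+(V^*-V^{\hat\pi})+(V^{\hat\pi}-V_t^{\hat\pi}).\tag{10}$$
Taking norms, and using (8) and $22\sqrt{32}<125$, completes the proof. ∎

### B. Proof of Proposition 1

For (a), use $\|Q_V-Q_{V^*}\|_\infty\le\gamma\|V-V^*\|_\infty$. This gives $|\mathcal TV-V|\le2\|V-V^*\|_\infty$. When $V=\max_aq$, it also gives $|Q_V-q|\le2\|q-Q_{V^*}\|_\infty$, which bounds both entries of the defect.

For (b) we use a softmax fixed-point argument, in the spirit of de Farias and Van Roy [21]. Fix $\tau>0$, and let $\pi_\alpha$ be the softmax policy of $\tilde f_\alpha$. For $\alpha,\beta\in[-B,B]^d$, define
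$$\Lambda(\alpha,\beta)=\|f_\beta-V^{\pi_\alpha}\|_\mu+\|f_\beta-V^{\pi_\alpha}\|_{\mu P^{\pi_\alpha}} .$$
This function is convex in $\beta$. It is jointly continuous because $\pi_\alpha(\cdot|x)$ is Lipschitz in $\alpha$, uniformly in $x$.

Given $\alpha$, write $\pi=\pi_\alpha$ and let $f_\beta$ be the projection of $V^\pi$ onto $\mathcal F$ in $L_2(\rho^\pi)$. Then $\lambda_\mu\|\beta\|_2^2\le C\|f_\beta\|_{\rho^\pi}^2\le CH^2$, so $\beta$ lies in the box. Both $\mu$ and $\mu P^\pi$ are at most $C\rho^\pi$, so $\Lambda(\alpha,\beta)\le2\sqrt CE_0$.

The correspondence $\alpha\mapsto\{\beta:\Lambda(\alpha,\beta)\le2\sqrt CE_0\}$ therefore has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point $\alpha$. Put $V=\tilde f_\alpha$ and $\pi=\pi_\alpha$. Truncation does not increase the pointwise distance to $V^\pi$, so
$$\|V-\mathcal T^\pi V\|_\mu=\|(I-\gamma P^\pi)(V-V^\pi)\|_\mu\le\Lambda(\alpha,\alpha)\le2\sqrt CE_0 .$$
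Also $0\le\mathcal TV-\mathcal T^\pi V\le\tau\log|\mathcal A|$. Rounding to the grid adds at most $2/N$ to the defect. Letting $\tau\to0$ proves the claim. ∎

### C. Proof of Theorem 2

*Construction.* Take $S$ binary trees of depth $h$ and two absorbing states $+$ and $-$. The reward is 1 in $+$ and 0 elsewhere. At an internal node, the first action moves left and all other actions move right.

Tree $i$ has a mark $z_i$, which is either empty or one of its $Z=W|\mathcal A|$ leaf–action pairs. Fix $\Delta\in[0,1/8]$. Action $a$ at a leaf $y$ stays at $y$ with probability $\gamma$. It moves to $+$ with probability $(1-\gamma)(\frac12+\Delta\mathbf 1\{(y,a)=z_i\})$, and to $-$ otherwise.

Let $\sigma$ be uniform on the roots. Let $\mu$ put mass $1/4$ on each absorbing state and spread the rest uniformly over the $S(2W-1)$ tree nodes. A tree node has probability at most $1/S$ at any time, so $c(n)\le4W$ for all $n$. The marked leaves have total $\mu$-mass at most $1/W$.

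Repeating an action whose conditional probability of exiting to $+$ is $p$ gives leaf value $\gamma pH/(1+\gamma)$. Missing the marked leaf therefore costs, at the root,
$$\gamma^h\frac{\gamma}{1+\gamma}\Delta H\ge\frac{\Delta H}{12}.$$
Here we used $\gamma^H\ge1/4$ for $\gamma\ge1/2$.

*Information bound.* Choose the marks independently, each empty with probability $1/2$ and otherwise uniform. Let $\mathbb P_{i,z}$ be the law of the learner's transcript given $z_i=z$. Let $o_i(z)$ be the probability that its policy reaches the leaf of $z$ from root $i$. Internal transitions are the same in all instances, so $o_i(z)$ depends only on the transcript. Its average over nonempty $z$ is $1/W$.

One call at the marked pair contributes divergence $-\frac1{2H}\log(1-4\Delta^2)\le3\Delta^2/H$, and other calls contribute none. Let $N_i$ count the calls in tree $i$. The chain rule, applied conditionally on the other marks, and convexity give
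$$\sum_{z\ne\emptyset}\mathrm{KL}(\mathbb P_{i,\emptyset}\|\mathbb P_{i,z})\le\frac{3\Delta^2}H\,\mathbb E_{i,\emptyset}N_i .$$
Each mark is empty with probability $1/2$, so $\sum_i\mathbb E_{i,\emptyset}N_i\le2N|\mathcal A|$. The inequalities of Pinsker and Jensen yield
$$\frac1{SZ}\sum_i\sum_{z\ne\emptyset}\mathbb E_{i,z}\,o_i(z)\le\frac1W+\sqrt{\frac{3\Delta^2N}{HSW}}\le\frac34$$
whenever $\Delta\le\frac18\sqrt{HSW/N}$. The expected loss in $L_1(\sigma)$, and hence in $L_2(\sigma)$, is then at least $\frac12\cdot\frac14\cdot\frac{\Delta H}{12}=\Delta H/96$.

*The three terms.*

- For estimation, take $\mathcal M_t=\mathcal M$ and $\Delta=\frac18\min\{1,\sqrt{HSW/N}\}$. Let $\mathcal G$ contain the optimal values of all $(Z+1)^S$ instances. Then $E=0$.
- For approximation, take $\mathcal M_t=\mathcal M$ and $\Delta=\frac18\min\{1,\sqrt W\bar E\}$. Use $N$ trees in place of $S$, so that the condition on $\Delta$ holds. Let $\mathcal G$ contain only the value of the unmarked instance. Its defect is $\gamma\Delta$ at marked leaves and zero elsewhere, so $E\le\Delta/\sqrt W\le\bar E$.
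- For transfer, let $\mathcal M$ be unmarked, let $\mathcal G$ contain only its value, and mark $\mathcal M_t$ with $\Delta=\frac18\min\{1,\sqrt W\epsilon\}$. Then $\|\mathcal D_t^\pi V^\pi\|_\mu\le\Delta/\sqrt W\le\epsilon$. All the divergences vanish, so the bound $\Delta H/96$ holds for every $N$.

The largest of the three bounds is at least their average, which proves the theorem. ∎

### D. Proof of Theorem 3

We may assume $J\ge1$ and $H\bar\theta\le1$, since otherwise the bound is trivial. Let $V\in\mathcal G_{\rm lin}$ be the rounded and truncated solution.

*Optimality.* Truncating a feasible $f_\alpha$ leaves its penalty unchanged, and $\tilde f_\alpha\le(f_\alpha)_+$. The map $f\mapsto\sigma f+8HC'\operatorname{pen}(f)$ is $17HC'$-Lipschitz in the supremum norm. Comparing with the feasible approximation of $V^*$ gives
$$\sigma(V-V^*)+8HC'\operatorname{pen}(V)\le\Pi:=8HC'\operatorname{pen}(V^*)+17HC'(\eta+1/N).\tag{11}$$

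*Residuals.* Delete the last entry of the maximum in $\operatorname{def}_g$. Inequality (4), Lemma 1(b), (7) and (8) hold for this one-sided defect with the same proofs. Now $u_j\le\bar u_j(V)$, so (7) gives $\mu U\le2\operatorname{pen}(V)$.

Let $b^+$ and $b^-$ be the positive and negative parts of $\mathcal T^{\pi^*}V-V$, and write $G=G_{\pi^*}$. The first part of (6) and Assumption 1 give
$$\sigma Gb^+\le4HC'\operatorname{pen}(V)+56HC'\sqrt{H\bar\theta}.$$
Since $V^*-V=Gb^+-Gb^-$, inequality (11) implies
$$\sigma Gb^++\sigma Gb^-=2\sigma Gb^++\sigma(V-V^*)\le\Pi+112HC'\sqrt{H\bar\theta}.$$
The greedy policy satisfies $V-\mathcal T^{\hat\pi}V\le b^-$. The two coverage conditions give $\sigma G_{\hat\pi}\le HC'\mu\le CC'\sigma G$. Therefore
$$\sigma(V^*-V^{\hat\pi})\le\sigma Gb^++CC'\sigma Gb^-\le CC'\Big(\Pi+112HC'\sqrt{H\bar\theta}\Big).\tag{12}$$

*The penalty of $V^*$.* Put $\Gamma(x,a)=V^*(x)-Q_{V^*}(x,a)\ge0$ and
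$$v(x)=\max_a\big[s_{V^*}^2(x,a)-2H\Gamma(x,a)\big].$$
An optimal action has $\Gamma=0$, so $v\ge0$. Applying (5) to a policy $\pi$ that attains this maximum gives $G_\pi v\le H^2$. The additional coverage condition then gives $\mu v\le CH$.

By Bernstein's inequality, outside an event of probability $N|\mathcal A|e^{-L}\le\delta/3$, all sites and actions satisfy $\hat Q_{V^*}-Q_{V^*}\le s_{V^*}\sqrt{2L/k}+HL/k$. Furthermore,
$$s_{V^*}\sqrt{2L/k}\le\sqrt{2vL/k}+2\sqrt{\Gamma HL/k}\le\sqrt{2vL/k}+\Gamma+HL/k .$$
Each violation of $V^*$ is thus at most $\sqrt{2vL/k}+2HL/k$.

The mean of the $D$ largest values of $\sqrt v$ at level $j$ is at most $(D^{-1}\sum v(x))^{1/2}$, where the sum runs over all sites of that level. Its expectation is at most $\sqrt{8CH/p_j}$. Since $p_j/2^j=2^{-J-1}$, the expectation of $\operatorname{pen}(V^*)$ restricted to the Bernstein event is at most
$$J\Big(4\sqrt{CHL2^{-J-1}}+HL2^{-J}\Big)\le4\sqrt{JCH\bar\theta}.$$

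The excluded events have total probability at most $1/N$. Taking expectations in (12), we obtain
$$\mathbb E\,\sigma(V^*-V^{\hat\pi})\le CC'^2H\Big(144\sqrt{JCH\bar\theta}+17\eta+\frac{17}N\Big)+\frac HN .$$
Now apply (8) and (10). ∎

### E. Proofs of the Corollaries

For Corollary 1, serve each draw from an independently and uniformly chosen task. This gives a draw from the average MDP. Each task's load is binomial with mean at most $N/2$, so it exceeds $N$ with probability at most $e^{-N/6}$. The event of Lemma 1 does not depend on the target, so the bound holds for all targets at once.

For Corollary 2, serve each of the $m$ coordinates from an independently and uniformly chosen entity. The $m$ local draws determine a successor with the law of $\mathcal M$ for every joint action. Make $N'=\lfloor NM/(2m)\rfloor$ such draws. The same binomial bound controls each entity's load.

The Bellman operator of $\mathcal M$ commutes with permutations, so its unique fixed point $V^*$ is invariant. By the usual volume argument, the supremum-norm ball of radius $H$ in the invariant subspace has a $1/N'$-net of size at most $(1+2HN')^{d_0}$. Let $\mathcal G$ be the truncation of this net. Proposition 1(a) gives $E\le2/N'$, and Theorem 1 applies. ∎
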